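# On the solutions reached by the Ricardo-Lemke parametric algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear complementarity problem with zero diagonal blocks, Bidard (2012) proved, under sign and domain conditions, that the parametric Lemke algorithm finds an odd number of solutions, and asked which solutions it can reach. We answer that question for generic data, when the curve may be chosen freely in an open convex domain, of dimension at least two, where the algorithm meets no ray. The reachable solutions are those of one connected component of an explicit graph, and a single run along a suitable polygon finds them all. If the initial solution is unique and $s\ge3$ solutions are reachable, $\lceil (s-1)/4\rceil$ passages through the target suffice, and that bound is sharp. Under Bidard's conditions and general position, reachability within his domain is PSPACE-complete, but one artificial constraint, which lets the curve leave that domain, makes every solution reachable.

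**Keywords.** Oddity, parametric Lemke algorithm, reachability, Ricardo

**JEL classification.** C61, C62, C63

## 1 Introduction

The parametric Lemke algorithm carries a known solution of a linear complementarity problem along a curve of right-hand sides. Over a closed curve the solutions form disjoint loops, and the algorithm visits only one of them. Bidard (2012, Theorem 1) considered a curve which starts in the positive orthant, passes through a target $q^*$ and comes back, all within a certain domain $\mathcal D$. He proved that the number of solutions found at $q^*$ is odd. That number may be one while many solutions exist, and his conclusion leaves open the problem of separating the reachable solutions from the others, with a view to finding them all.

There is an obvious necessary condition. A reachable solution must be linked to the initial one by a chain of pivots, each of which can take place somewhere in the domain. The difficulty is that the algorithm cannot simply be led along a prescribed chain: after a U-turn it travels backwards on the part of the curve already drawn. We therefore begin with a polygon which only touches the surfaces where the U-turns of the chain occur. Each point of contact acts as a switch, since moving it to one side or the other connects the solutions in two different ways. The switches can always be set so that the relevant loops merge. The necessary condition is thus sufficient, and no restart or branching is needed.

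Section 2 gives a geometric description of the algorithm and Section 3 studies switches. Section 4 identifies the reachable solutions and finds them in one run, with few passages through $q^*$. Section 5 shows that the number of passages cannot be lowered in general and determines the complexity of reachability. Earlier work is discussed in Section 6.

Notations: $x\gg0$ means that all components of $x$ are positive, and $x\ge0\ [y]$ that $x\ge0$, $y\ge0$ and $x\cdot y=0$. The unit vectors are $e_j$ and their sum is $\mathbf 1$.

## 2 The algorithm and its walls

Let $A$ and $B$ be $m\times n$ matrices with rows $a_i$ and $b_i$, where $n\ge2$, and let $c\in R^m$ be fixed. For a variable vector $q\in R^n$, consider the problem

$$A^Ty+q\ge0\quad[x]\tag{1}$$

$$Bx+c\ge0\quad[y]\tag{2}$$

(Bidard writes $q_1,q_2,z_1,z_2$ for $q,c,x,y$.) Put $g_i=-a_i$ for $i\le m$, and add $n$ *disposal rows* with $g_{m+j}=b_{m+j}=e_j$ and $c_{m+j}=0$. We call $g_i$ the *generator* of row $i$. A solution consists of a point $x$ of the polyhedron

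$$P=\{x:\ b_i\cdot x+c_i\ge0,\ i=1,\dots,m+n\}$$

and an expression of $q$ as a nonnegative combination of the generators of the rows tight at $x$. The set of rows tight at a vertex of $P$ is called a *basis*. We assume:

- (N₁) At most $n$ rows are tight at any point of $P$.
- (N₂) The generators of any basis are linearly independent.

A basis $I$ then has $n$ elements, whose generators span a simplicial cone $C_I$. The $n-1$ rows $K$ tight along an edge of $P$ generate a cone $W_K$, the *wall* of that edge. The facets of $C_I$ are the walls of the edges at the vertex $I$. The facets of walls are called *ridges*. A point is *regular* if it lies on no wall. The solutions at a regular point $q$ are identified with the bases $I$ such that $q\in C_I$.

The wall of an unbounded edge is *terminal*. A bounded edge joins two bases $I$ and $J$. Its wall $W_{I\cap J}$ is a *fold* if $C_I$ and $C_J$ lie on the same side of its hyperplane, and is *ordinary* otherwise. We also assume:

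- (N₃) The folds of two distinct edges have an intersection of dimension at most $n-2$.

Conditions (N₁) and (N₂) are global versions of Bidard's nondegeneracy hypothesis, whereas (N₃) is additional. All three follow from general position, which holds for almost all data:

- (G) Condition (N₁) holds and any $n$ of the $m+n$ generators are linearly independent.

From now on, $\Omega\subset R^n$ is an open convex set which meets no terminal wall, $q^0$ and $q^*$ are distinct regular points of $\Omega$, and $I_0$ is a solution at $q^0$. The main example is Bidard's, where

- (H) $A+B\ge0$ and $c\gg0$,

and where $q^0\gg0$ and $\Omega$ is the open convex set

$$\mathcal D=\{q:\ q\gg B^Ty\text{ for some }y\ge0\}.$$

The first lemma restates his Lemmas 1 and 2.

**Lemma 1** *Under (H), every $q\gg0$ is regular and admits $x=y=0$ as its only solution. The set $\mathcal D$ meets no terminal wall.*

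**Proof.** Complementarity gives $y^T(A+B)x+q\cdot x+c\cdot y=0$, hence $x=y=0$ when $q\gg0$. Such a $q$ is on no wall, since a whole edge of $P$ would otherwise provide solutions. Let $d$ be the direction of an unbounded edge with tight rows $K$, so that $d\ge0$, $d\ne0$ and $Bd\ge0$. For $i\in K$ we have $g_i\cdot d\le b_i\cdot d=0$, hence $q\cdot d\le0$ on $W_K$. On $\mathcal D$ we have $q\cdot d>y^TBd\ge0$. ∎

A continuous curve $q(t)$, $0\le t\le1$, in $\Omega$ is *admissible* if its ends are regular, it meets walls for finitely many values of $t$, it avoids the ridges, and it crosses a wall whenever it meets it.

For any curve, admissible or not, let $\Gamma$ be the space of pairs $(t,I)$ with $q(t)\in C_I$, where $(t,I)$ is identified with $(t,J)$ if $I$ and $J$ are adjacent and $q(t)\in W_{I\cap J}$. For a closed curve, $t$ is read modulo 1.

The local structure of $\Gamma$ is simple. Let $p\in\Omega$ lie on no ridge, and take a small ball around $p$. Each cone $C_I$ misses the ball, contains it, or cuts out a half-ball. Since no terminal wall is met, the half-balls come in pairs belonging to adjacent bases. Over the ball, the solutions therefore form disjoint *sheets* of two kinds:

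- a *plain* sheet is a copy of the ball, possibly made of two halves joined along an ordinary wall;
- a *folded* sheet is made of two copies of the same half-ball, joined along their flat face. There is one for each fold through $p$.

It follows that, for an admissible curve, $\Gamma$ is a finite disjoint union of circles and arcs. The ends of the arcs are the solutions at the ends of the curve, and for a closed curve there are only circles.

The *run* along an admissible closed curve issued from $q^0$ is the circle which contains $(0,I_0)$. This is the trajectory of the Ricardo-Lemke algorithm: on reaching a wall it moves to the other end of the corresponding edge, and it reverses the direction of $t$ exactly when the wall is a fold. If $I_0$ is the only solution at $q^0$, the run goes from $t=0$ to $t=1$, as in Bidard's theorem. Otherwise it continues until it is back at $(0,I_0)$.

A *passage* is a value of $t$ such that $q(t)=q^*$. A solution $I$ at $q^*$ is *found* if the run contains $(t,I)$ for some passage $t$.

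Finally, let $G(\Omega)$ be the graph whose nodes are the bases whose cones meet $\Omega$, and whose edges are the bounded edges of $P$ whose walls meet $\Omega$.

## 3 Properties of switches

Let $Z$ be the union of the ridges and of the intersections of two distinct folds. By (N₃), it is a finite union of closed convex cones of dimension at most $n-2$.

A vertex of a polygonal curve is a *switch* if it lies on a fold $W_{I\cap J}$ and both neighbouring vertices lie strictly on the side of its hyperplane which contains $C_I$ and $C_J$. A *draft* is a polygonal curve in $\Omega\setminus Z$, with regular ends, such that no side is contained in a wall and every vertex is either regular or a switch. A draft may intersect or retrace itself. Repeated vertices are then treated as distinct.

A side of a draft which meets a wall is transversal to it. Indeed, a side lying in the hyperplane of the wall could not leave the wall without meeting a ridge. In particular, a draft without switches is admissible.

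At a switch on $W_{I\cap J}$, the space $\Gamma$ has a *node* where four branches meet: $I^-$ and $J^-$ before the switch, $I^+$ and $J^+$ after it. To *set* the switch is to move it to a nearby regular point. The setting is *short* if that point is on the side of the two cones, and *long* otherwise.

**Lemma 2** *If all switches of a draft are set by sufficiently small moves, the result is a draft without switches. The only change in $\Gamma$ is that each node is replaced by two disjoint arcs: $I^-I^+$ and $J^-J^+$ for a short setting, $I^-J^-$ and $I^+J^+$ for a long setting.*

**Proof.** The new polygon has regular vertices and stays in the open set $\Omega\setminus Z$. Around the time of each switch choose a short interval, or window, whose image has regular ends and lies in a ball over which the solutions form sheets.

Outside the windows, the polygon consists of segments with regular ends which cross walls transversally, away from ridges. After small moves, each segment crosses the same walls at nearby times. For each basis $I$, the intervals during which the polygon lies in $C_I$ are only slightly shifted, and they end on the same walls. That part of $\Gamma$ is therefore unchanged.

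Inside a window, each plain sheet carries one arc from the beginning of the window to its end, both before and after the move. Since the switch is not in $Z$, there is exactly one folded sheet. With a short setting, the curve remains in the open half-ball, which gives $I^-I^+$ and $J^-J^+$. With a long setting, it leaves the half-ball once and re-enters it once, which gives $I^-J^-$ and $I^+J^+$. ∎

The next lemma uses the classical merging argument for Euler circuits with forbidden transitions (Kotzig, 1968).

**Lemma 3** *The switches of a closed draft can be set so that each connected component of $\Gamma$ becomes a single circle.*

**Proof.** Choose the settings which minimise the number of circles. Suppose that the two arcs replacing some node lie on different circles. Removing these arcs leaves two paths, and the other setting joins each end of the first path to an end of the second. The two circles become one, which contradicts minimality. Hence the four branches of each node lie on the same circle, and the assertion follows. ∎

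We shall choose vertices by means of the following observation.

(∗) *Let $v\notin Z$, and let $E$ be either $R^n$ or a hyperplane not containing $v$. For almost every $p\in E$, the segment $[v,p]$ avoids $Z$, is contained in no wall, and does not meet $q^*$ except possibly at $v$.*

Indeed, an exceptional $p$ lies in the span of $v$ and one of the cones of $Z$, or in the hyperplane of a wall containing $v$, or (if $v\ne q^*$) on the line through $v$ and $q^*$. These are finitely many proper affine subspaces through $v$, and none contains $E$. In particular, $q^0$ and $q^*$ are joined by a two-sided draft without switches which meets $q^*$ only at its end.

**Lemma 4** *Let $I_0,\dots,I_\ell$ be a path of distinct bases in $G(\Omega)$, and let $u\in\Omega$ be a regular point of $C_{I_\ell}$. There is a draft from $q^0$ to $u$, with $\max(\ell+1,2)$ sides, for which $(0,I_0)$ and $(1,I_\ell)$ are connected in $\Gamma$. It does not meet $q^*$, except at its end if $u=q^*$.*

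**Proof.** If $\ell=0$, use (∗) to choose one regular intermediate vertex in $C_{I_0}\cap\Omega$. Let $\ell\ge1$, let $W_j$ be the wall between $I_{j-1}$ and $I_j$, and let $H_j$ be its hyperplane. As $\Omega$ is open, it meets the relative interior of $W_j$.

Starting from $p_0=q^0$, we choose points $p_j\in\Omega$, each interior to $C_{I_j}$ or relatively interior to $W_j$. Since consecutive walls are different facets of their common cone, this ensures that $p_{j-1}\in C_{I_{j-1}}\setminus H_j$.

- If $W_j$ is a fold, take $p_j$ in the relative interior of $W_j$. The available points form a nonempty open subset of $H_j$.
- If $W_j$ is ordinary, take a regular point $p_j\in C_{I_j}$ such that $[p_{j-1},p_j]$ crosses the relative interior of $W_j$. Since the two cones lie on opposite sides of $H_j$, the available points form a nonempty open subset of $R^n$.

In both cases choose $p_j$ according to (∗) with $v=p_{j-1}$ and, for $j=\ell$, also with $v=u$. The latter is allowed because $u$ is interior to $C_{I_\ell}$, hence not in $H_\ell$. Put $p_{\ell+1}=u$. The polygon lies in $\Omega$ by convexity.

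Suppose that $W_j$ is a fold. The point $p_{j-1}$ is strictly on the side of the two cones. So is $p_{j+1}$, because the segment $[p_j,p_{j+1}]$ contains a point of $C_{I_j}\setminus H_j$, namely $u$ or a relative interior point of $W_{j+1}$. Thus $p_j$ is a switch, and the polygon is a draft.

The side $[p_{j-1},p_j]$ lies in $C_{I_{j-1}}$ until it reaches $W_j$, and in $C_{I_j}$ from then on. The last side lies in $C_{I_\ell}$. This gives the required path in $\Gamma$. ∎

## 4 Completeness property

Let $\mathcal R$ be the set of solutions at $q^*$ which belong to the connected component of $I_0$ in $G(\Omega)$. Theorem 1 requires no sign condition. By Lemma 1, it applies in particular under (H) with $\Omega=\mathcal D$.

**Theorem 1** *Assume (N₁)-(N₃) and $n\ge2$. Let $\Omega$ be an open convex set which meets no terminal wall, $q^0\neq q^*$ regular points of $\Omega$, and $I_0$ a solution at $q^0$.*

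*(i) Every solution found along an admissible closed curve in $\Omega$ belongs to $\mathcal R$.*

*(ii) There is an admissible closed polygon in $\Omega$ along which a single run finds all the solutions in $\mathcal R$.*

*(iii) A solution at distance $\ell\ge1$ from $I_0$ in $G(\Omega)$ is found along some admissible closed polygon with $\ell+3$ sides.*

**Proof.** Every pivot of a run takes place at a point of $\Omega$ lying on the corresponding wall. It is therefore an edge of $G(\Omega)$, which proves (i).

For each $I\in\mathcal R$, take the draft given by Lemma 4 with $u=q^*$ and $I_\ell=I$, and travel along it to $q^*$ and back. Put these round trips end to end. In the space $\Gamma$ of the resulting closed draft, each round trip connects $I_0$ at its beginning with $I$ at its passage and with $I_0$ at its end. Hence the component of $(0,I_0)$ contains every $I\in\mathcal R$ at some passage. Lemma 3 turns that component into the run, without moving the regular vertices $q^0$ and $q^*$. This proves (ii).

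For (iii), close the draft of Lemma 4 by two sides and apply Lemma 3. ∎

That construction spends one passage on each solution. When the initial solution is unique, about a quarter as many are enough.

**Theorem 2** *Under the assumptions of Theorem 1, let $I_0$ be the only solution at $q^0$. Then $\mathcal R$ has an odd number $s=2k+1$ of elements, and all of them are found along an admissible closed polygon in $\Omega$ with $\max(1,\lceil k/2\rceil)$ passages. In particular, one passage suffices if $s\le5$.*

**Proof.** Call *leg* a draft from $q^0$ to $q^*$ which meets $q^*$ only at its end. For a leg $\delta$, let $S(\delta)\subset\mathcal R$ be the set of solutions $I$ such that $(1,I)$ is connected with $(0,I_0)$ in $\Gamma$.

*Pairs.* For a leg without switches, one arc of $\Gamma$ joins $(0,I_0)$ to a solution at $q^*$, which we call its free end. The other arcs join the remaining solutions two by two. Each arc stays within one component of $G(\Omega)$. Hence $\mathcal R$ consists of the free end and a number $k$ of pairs.

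*Each of these pairs is contained in $S(\delta')$ for some leg $\delta'$.* Let $\delta$ be the leg without switches, and let $\tau$ be the least value of $t$ on the arc joining the pair. We have $0<\tau<1$, because the only point of $\Gamma$ over $t=0$ belongs to another arc. The arc makes a U-turn at $\tau$. Thus $\delta(\tau)$ lies on a fold $W_{I\cap J}$, with $(\tau,I)$ on the arc, and $\delta$ enters the side of $C_I$ and $C_J$ at that time.

Take $u=\delta(\tau')$, with $\tau'>\tau$ so close to $\tau$ that $\delta$ is straight and meets no wall on $(\tau,\tau']$. The basis $I$ is in the component of $I_0$, so Lemma 4 gives a draft from $q^0$ to $u$ which connects $I_0$ with $I$. Continue it from $u$ back to $\delta(\tau)$, and then along $\delta$ to $q^*$. The new vertex $\delta(\tau)$ is a switch, so we obtain a leg $\delta'$. The arc joining the pair lies over $[\tau,1]$. It is therefore reproduced in the space $\Gamma$ of $\delta'$, where it is connected with $(0,I_0)$.

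*The set $\mathcal R$ is covered by $\max(1,k)$ sets $S(\delta)$.* This is clear for $k=0$. For $k\ge1$, the previous step gives a leg $\delta_1$ such that $S(\delta_1)$ has at least two elements. Set its switches, by small moves, to obtain a leg $\delta_0$ without switches. By Lemma 2, ends which are connected for $\delta_0$ are connected for $\delta_1$. Hence $S(\delta_1)$ consists of the free end of $\delta_0$ and of some of its pairs, at least one. At most $k-1$ pairs of $\delta_0$ remain in $\mathcal R$, and each is covered by one more leg.

*Each passage uses two legs.* Group the legs two by two, repeating one if necessary. For a group $\delta,\delta'$, go to $q^*$ along $\delta$ and return along $\delta'$. For that closed draft, the component of $(0,I_0)$ contains all of $S(\delta)\cup S(\delta')$ at the passage. Lemma 3, applied with sufficiently small moves, gives a closed polygon with one passage which finds these solutions. Put the polygons end to end. Since $I_0$ is the only solution at $q^0$, the run along the whole curve is the succession of their runs. ∎

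**Corollary 1** *Assume (H), (G) and $n\ge 2$. Let $q^0\gg0$, and let $q^*\ne q^0$ be a regular point of $\mathcal D$. If $P$ is bounded, one run along a closed polygon in $R^n$ finds all solutions at $q^*$, with the number of passages given by Theorem 2. If $P$ is unbounded, the same holds after adding one row which leaves the solutions at $q^*$ unchanged.*

**Proof.** If $P$ is bounded there is no terminal wall, so we may take $\Omega=R^n$. Then $G(\Omega)$ is the graph of the polytope $P$, which is connected.

Otherwise add the row $\kappa-\mathbf 1\cdot x\ge0$, where $\kappa$ exceeds $\mathbf 1\cdot x$ at all vertices of $P$. Give it a generator $g_0\le-\mathbf 1$ outside the hyperplanes spanned by the other generators. Conditions (H) and (G) are preserved, and the polyhedron becomes bounded. Its new vertices lie on the unbounded edges of $P$, so the new cones are of the form $W+R_+g_0$ with $W$ a former terminal wall.

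If $w+\lambda g_0\in\mathcal D$ with $w\in W$ and $\lambda\ge0$, then $w\ge w+\lambda g_0$ implies $w\in\mathcal D$, contrary to Lemma 1. Hence the new cones miss $\mathcal D$, and $q^*$ remains regular with the same solutions. ∎

**Corollary 2** *(a) All Nash equilibria of a generic $m\times n$ bimatrix game, $n\ge2$, are found by one run along a closed polygon.*

*(b) Let $Q$ be an $n\times n$ matrix, $n\ge2$, with no zero minor. For a regular $q^*$, all solutions of $\mathrm{LCP}(q^*,Q)$ are found by one run which starts from the zero solution at any regular $q^0\gg0$, $q^0\ne q^*$.*

**Proof.** (a) Normalise the game so that $-B\gg0$ is the payoff matrix of the row player and $A\gg0$ is the cost matrix of the column player. Scale $A$ so that $A+B\ge0$. For $c=\mathbf 1$ and $q^*=-\mathbf 1$, the solutions of (1)-(2) are the Nash equilibria, up to normalisation. The polyhedron $P$ is bounded, and generically (G) holds and $q^*$ is regular. Corollary 1 applies.

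(b) Take $A=Q^T$, $B$ equal to minus the identity, and $c=\mathbf 1$. Then (G) holds, $P$ is the unit cube, and the cones $C_I$ are the complementary cones of $Q$. Apply Theorem 1 with $\Omega=R^n$. ∎

## 5 Sharpness and Complexity

The bound of Theorem 2 is attained within Bidard's class of problems.

**Theorem 3** *For every $k\ge2$ there is a problem satisfying (H) and (N₁)-(N₃), with $\mathcal D=R^k$, and a regular point $q^*$ with $2k+1$ solutions, all reachable, such that any admissible closed curve from $q^0\gg0$ which finds them all has at least $\lceil k/2\rceil$ passages.*

**Proof.** Let $n=k$. For $i=1,\dots,k$, take the row $1-x_i\ge0$ with generator $-e_i$, and the row

$$x_i+\sum_{j\ne i}(1-x_j)\ge\tfrac12\qquad\text{with generator }v_i=-\mathbf 1-e_i .$$

The corresponding rows of $A+B$ are $0$ and $3e_i$, and the constants are $1$ and $k-\frac32$. Thus (H) holds, and $\mathcal D=R^k$ because the $-e_i$ are rows of $B$. The polytope $P$ is the unit cube with the $k$ corners $\mathbf 1-e_i$ cut off by disjoint cuts. It satisfies (N₁) and its graph is connected.

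The cones of the uncut corners are orthants. The corner $\mathbf 1-e_i$ is replaced by $k$ bases, whose cones are

$$T_i=\operatorname{cone}(v_i,\,-e_j:j\ne i)=\{q:\ 2q_j\le q_i\le0\text{ for }j\ne i\}$$

and, for $j\ne i$,

$$U_{ij}=\operatorname{cone}(v_i,\,e_i,\,-e_l:l\ne i,j)=\{q:\ q_j\le0,\ 2q_j\le q_i,\ q_l\le q_j\text{ for }l\ne i,j\}.$$

These cones are full-dimensional, so (N₂) holds. The walls between two orthants, between $U_{ij}$ and an orthant (in $q_j=0$), and between $U_{ij}$ and $U_{il}$ (in $q_j=q_l$) are ordinary. The folds are the facets of the $T_i$. The *base* of $T_i$, in $q_i=0$, is shared with the negative orthant, and its facet in $q_i=2q_j$ is shared with $U_{ij}$. These hyperplanes are distinct, so (N₃) holds.

Let $q^*$ be regular and close to $-\mathbf 1$. It lies in the negative orthant, in every $T_i$ and, for each $i$, in exactly one $U_{ij}$. There are $2k+1$ solutions.

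Consider a passage $t^*$, and let $(\alpha_i,\beta_i)$ be the largest interval around $t^*$ on which the curve is interior to $T_i$. Suppose that neither $q(\alpha_i)$ nor $q(\beta_i)$ lies on the base of $T_i$. Then $q(t)\ll0$ on $[\alpha_i,\beta_i]$, so no wall joining $T_i$ or some $U_{ij}$ to an orthant is met in that interval. At each end, the curve crosses a fold between $T_i$ and some $U_{ij}$. The points of $\Gamma$ over $[\alpha_i,\beta_i]$ which belong to $T_i$ or to the $U_{ij}$ thus form a circle which does not contain $(0,I_0)$. Consequently, the solution $T_i$ can be found at $t^*$ only if $q(\alpha_i)$ or $q(\beta_i)$ lies on its base.

If $q(\alpha_i)$ lies on the base, its $i$th component is zero and, since ridges are avoided, the others are negative. It is then outside $T_j$ for all $j\ne i$, so that $\alpha_i<\alpha_j$ for all $j\ne i$. This can happen for at most one index $i$, and the same argument applies to the $\beta_i$. Each passage therefore finds at most two of the solutions $T_1,\dots,T_k$. ∎

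When $P$ is unbounded, some solutions may escape every curve in $\mathcal D$. Take

$$A=\begin{pmatrix}-1&2\\-3&1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}4&-1\\3&-1\\1&-1\end{pmatrix},\qquad c=\begin{pmatrix}1\\2\\6\end{pmatrix}.$$

Conditions (H) and (G) hold, and $\mathcal D=\{q:\ q_1>0,\ q_1+q_2>0\}$. The vertices $(0,0)$, $(0,1)$, $(1,5)$, $(2,8)$ of $P$ form a path, with generators $\{e_2,e_1\}$, $\{e_1,g_1\}$, $\{g_1,g_2\}$, $\{g_2,g_3\}$. The last three bases are the solutions at $q^*=(2,-1)\in\mathcal D$. The wall spanned by $g_1=(1,-2)$ misses $\mathcal D$, so only the first of these solutions is reachable.

In general, no polynomial-time test separates the two kinds of solutions, unless P = PSPACE. We use the following result of Gopalan, Kolaitis, Maneva and Papadimitriou (2009). Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments in which one variable changes at a time.

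**Theorem 4** *Given rational data satisfying (H) and (G), a regular point $q^*\in\mathcal D$ and a solution $I^*$ at $q^*$, it is PSPACE-complete to decide whether $I^*$ is found along some admissible closed curve in $\mathcal D$ issued from the positive orthant.*

**Proof.** By Theorem 1, the question is whether $I^*$ is connected with $I_0$, the basis of the origin, in $G(\mathcal D)$. An edge of that graph is recognised by linear programming, and a path can be guessed one basis at a time. Since nondeterministic and deterministic polynomial space coincide (Savitch, 1970), the problem is in PSPACE.

*Construction.* Take a formula with $N\ge1$ variables and $L\ge1$ clauses. We may assume that no clause contains both a variable and its negation, and that the first assignment $\sigma^0$ makes all variables false. Let $\sigma^*$ be the second assignment.

Write $x=(u,v,w)\in R^N\times R^N\times R^L$, and put $|w|=\sum_hw_h$ and $\theta=1/(8NL)$. For each variable $i$ and each clause $h$, introduce the rows

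$$\begin{aligned}
&\mathrm T_i:\ 1-u_i+\theta|w|\ge0, &\qquad&\mathrm F_i:\ 1-v_i+\theta|w|\ge0,\\
&\mathrm X_i:\ \tfrac32-u_i-v_i\ge0, &&\mathrm Y_h:\ \tfrac12+w_h-\textstyle\sum_iu_i\ge0 .
\end{aligned}$$

The rows $\mathrm T_i$ and $\mathrm F_i$ stand for the positive and the negative literal of variable $i$. Each generator has the same $(u,v)$-components as its row of $B$. Its $w_h$-component is $\theta$ if the row stands for a literal of clause $h$, and zero otherwise. Then (H) holds. The $w$-columns of $B$ are nonnegative, and the rows $\mathrm X_i$ make the other components of $B^Ty$ as negative as we wish. Hence $\mathcal D$ is the set of vectors whose $w$-components are all positive.

To obtain (G), add $\eta^r$ to $c_r$ for $r=1,\dots,m$, and replace $A$ by $A+\eta V$, where $V=(1/(r+j))_{r,j}$ is a Cauchy matrix. As no minor of $V$ vanishes, each minor of $A+\eta V$ is a nonzero polynomial in $\eta$. Any $n+1$ vectors $b_r$ satisfy a linear relation $\sum\lambda_rb_r=0$ of polynomial size, which involves a non-disposal row. These rows can be tight together only if the nonzero polynomial $\sum\lambda_rc_r(\eta)$ vanishes.

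All these polynomials have degrees and coefficient lengths bounded polynomially in $N+L$. None of them vanishes at $\eta=2^{-p}$ if $p$ is a sufficiently large polynomial in $N+L$. We also require $\eta<\theta/N$. Condition (H) and the set $\mathcal D$ are unaffected. Three facts follow.

(a) The rows $\mathrm T_i$ and $\mathrm F_i$ are never tight together, since $u_i,v_i\ge1$ contradicts $\mathrm X_i$.

(b) If some $\mathrm T_i$ is tight, the rows $\mathrm Y_h$ give $w\gg0$.

(c) Let $K$ be a set of rows tight at a common point. Its generators span a cone meeting $\mathcal D$ if and only if $K$ *covers* every clause $h$, that is, contains the disposal row of $w_h$ or the row of a literal of $h$.

Necessity in (c) holds because every other generator has a nonpositive $w_h$-component. For sufficiency, sum the generators of the literal rows in $K$, of which there are at most $N$. The $w_h$-component of the sum is at least $\theta-N\eta>0$ whenever $h$ is covered by a literal. Large multiples of the disposal generators take care of the other clauses.

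*The target.* For an assignment $\sigma$, let $\Phi(\sigma)$ be the face of $P$ on which the rows of its $N$ true literals are tight. It is nonempty: take all $w_h=2N$, so that $\theta|w|=\frac14$, solve these $N$ equations, and put the other components of $(u,v)$ equal to zero. For $\sigma^0$ the same construction also works with $w=0$.

Compute a vertex $I^*=\{i_1,\dots,i_n\}$ of $\Phi(\sigma^*)$ by linear programming. The sum $\bar q$ of its literal generators belongs to $\mathcal D$. Put $q^*=\bar q+\sum_r\zeta^rg_{i_r}$. The $g_{i_r}$ span $R^n$, so the equation of the hyperplane of any wall, evaluated at $q^*$, is a nonzero polynomial in $\zeta$. As above, a small $\zeta>0$ of polynomial length makes $q^*$ a regular point of $\mathcal D\cap C_{I^*}$.

*From bases to assignments.* For the set $K$ of tight rows of a node or an edge of $G(\mathcal D)$, let $\sigma(K)$ make variable $i$ true exactly when $\mathrm T_i\in K$. If $K$ contains the disposal row of some $w_h$, then $\sigma(K)=\sigma^0$ by (b). Otherwise, by (c), every clause has a literal whose row is in $K$, and that literal is true under $\sigma(K)$ by (a). In both cases $\sigma(K)$ satisfies the formula. The assignments of a node and an incident edge differ in at most one variable. A path from $I_0$ to $I^*$ therefore gives the required sequence from $\sigma^0$ to $\sigma^*$.

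*From assignments to bases.* Every nonempty face of $P$ has a vertex, and its vertices and bounded edges form a connected graph. By (c), that graph is contained in $G(\mathcal D)$ if the rows defining the face cover all clauses. This applies to the face $w=0$, which contains the origin and meets $\Phi(\sigma^0)$, and to $\Phi(\sigma)$ for every satisfying $\sigma$.

If two satisfying assignments $\sigma,\sigma'$ differ in one variable, their common literals cover all clauses, since no clause contains both literals of that variable. These literals define a face containing $\Phi(\sigma)$ and $\Phi(\sigma')$. A sequence from $\sigma^0$ to $\sigma^*$ therefore gives a path from $I_0$ to $I^*$. ∎

## 6 Ricardo and other precursors

In Bidard's reading of Ricardo (1817), the rows are methods of production, $y$ gives their activity levels, $x$ the prices and rents, and $q$ describes final demand and the available lands. A basis is a technique, and a wall is a limit at which one method replaces another. Theorem 1 then says that an equilibrium is reachable exactly when it is linked with the initial technique by substitutions of one method at a time, each possible for some demand in the domain. The run generally includes U-turns, so it need not describe an evolution in historical time.

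Existence of a solution for $q\in\mathcal D$ is due to Dantzig and Manne (1974). Bidard (2012) established the oddity property and a determinant test for U-turns. The description of solution sets by arcs and circles, on which the parity statement in Theorem 2 rests, is classical (Lemke, 1965; Eaves and Scarf, 1976). The bounding row of Corollary 1 and the perturbations in Theorem 4 are standard devices of linear programming.

For games, the familiar families of paths do not reach all equilibria. Aggarwal (1973) showed this for Lemke-Howson paths. Wilson's example, reported by Shapley (1974), shows that restarts with other labels do not remove the obstacle. Balthasar (2008) proved that the van den Elzen-Talman algorithm can miss equilibria of index $+1$, even in generic games. Corollary 2 shows that generic games have no inaccessible equilibrium once the right-hand side may follow a polygon and the run is continued past the first equilibrium.

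For smooth equations, Diener (1987) gave a sufficient condition for a Newton trajectory to be connected. Diener (1986) joined the components of trajectories by auxiliary curves, obtaining a net which contains all critical points of a function. Kaminski, Monteiro and Tomei (2023) use folds to create bifurcations which lead to further solutions. The last two constructions explore branching sets, comparable to the space $\Gamma$ of a draft. The additional step taken here is to remove the branching by Kotzig's argument, so that the unmodified algorithm traverses the whole component.

## 7 Conclusion

For generic data, the odd set of solutions in Bidard's theorem can be enlarged, by the choice of the curve, to all solutions in one component of $G(\mathcal D)$, and no further. The worst-case number of passages is known exactly, and one artificial row gives access to the remaining solutions. Our polygons are built from paths in that graph, so the results describe what the algorithm can reach and do not provide a faster enumeration method. Two questions are left open: the characterisation of reachable solutions when folds overlap, so that (N₃) fails, and that of the solutions which can be the first one found at $q^*$.
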